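# Computing and Learning Bayes–Nash Equilibria in Core-Selecting Auctions: A Dichotomy for Two Items and Three Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms find equilibria of small auction games within seconds, which suggests that such games are tractable. We study this question in the local-local-global model, the standard benchmark for core-selecting auctions. It has two items, three bidders and continuous bids, and the global bidder follows a dominant strategy. We classify all bidder-optimal core-selecting payment rules under a mild regularity assumption. Two rules, which charge one local bidder the Vickrey price, admit a fully polynomial approximation scheme. For every other rule, computing an approximate Bayes–Nash equilibrium is PPAD-complete, even with independent private values and a global prior arbitrarily close to uniform. For each of these rules we also construct atomless priors on which simultaneous online dual averaging cycles forever, on every sufficiently fine grid and with every regularizer. Conversely, if the global bidder's density has a small Lipschitz constant, then the nearest-VCG, nearest-bid and proportional rules have a unique equilibrium. Dual averaging then approaches it from every starting point, for arbitrarily correlated local values.

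**Keywords:** combinatorial auctions, Bayes–Nash equilibrium, PPAD, dual averaging

## 1. Introduction

Core-selecting auctions are widely used to sell spectrum. They are not strategyproof, so a prediction of their revenue or efficiency requires a Bayes–Nash equilibrium (BNE). Most of what is known concerns the local-local-global (LLG) model, in which two local bidders want one item each and a global bidder wants both.

Bichler, Fichtl and Oberlechner (2022) introduced simultaneous online dual averaging (SODA), which learns distributional strategies in a discretized auction. It converged in all of their experiments, including the LLG model with three core-selecting rules. They ask why learning succeeds in auctions when it fails in many finite games. They also argue that computation need not be an obstacle in markets with few bidders and items.

We address both points for the LLG model. Our main result is that a small market can be as hard as an arbitrary two-player game. If one local bidder always pays the Vickrey–Clarke–Groves (VCG) price, only one bidder is strategic and the problem is easy. Under every other sufficiently regular bidder-optimal rule, computing an approximate BNE is PPAD-complete. This covers every such rule that treats the local bidders equally, including the nearest-VCG rule used in practice. Unless PPAD problems can be solved in polynomial time, no solver for these auctions runs in time polynomial in the description of the priors and the inverse accuracy.

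Two further results concern learning and need no complexity assumption. For each hard rule, SODA can cycle forever, and refining the grid does not help. For three standard rules, on the other hand, SODA approaches the unique equilibrium whenever the global bidder's density is sufficiently flat. The usual experiments have a uniform global prior and so satisfy this condition.

Section 2 reviews the literature, and Section 3 introduces the model and the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Related Literature

Our results connect work on equilibria of auctions with work on learning in games.

### 2.1. Equilibrium in Auction Games

Day and Milgrom (2008) study core-selecting auctions, and Day and Cramton (2012) develop the nearest-VCG rule. Goeree and Lien (2016) and Ausubel and Baranov (2020) solve the LLG model for particular priors. Their solutions are standard tests for numerical methods (Bosshard et al. 2020, Bichler et al. 2022).

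Cai and Papadimitriou (2014) prove hardness for simultaneous auctions with many items. For first-price auctions, PPAD-hardness is known with subjective priors (Filos-Ratsikas et al. 2023), special tie-breaking (Chen and Peng 2023) and correlated priors (Chen et al. 2026). These results use finite bid sets and place no bound on the number of bidders. Filos-Ratsikas et al. (2026) show that deciding whether an approximate pure equilibrium exists is NP-hard with two bidders, discrete values and discrete bids. Their construction, like ours, puts most probability on the value zero. We know of no earlier hardness result for core-selecting auctions of bounded size.

We reduce from the bimatrix problem of Chen, Deng and Teng (2009). The use of a dominant matching-pennies game to enforce a normalization is familiar from their work and from Daskalakis, Goldberg and Papadimitriou (2009).

### 2.2. Equilibrium Learning

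Standard sufficient conditions for convergence fail in first-price auctions (Bichler et al. 2023). Positive results for symmetric single-item auctions include Ahunbay and Bichler (2025) and Bichler, Hierhager and Höhener (2026). For combinatorial auctions, Heidekrüger et al. (2021) prove convergence under a monotonicity assumption.

Our positive result derives monotonicity from the core constraint. It then uses the passage from ex-post to ex-ante monotonicity (Ui 2016) and an envelope argument in the spirit of Milgrom and Roberts (1990). Our cycle is a relative of those of Shapley (1964) and Jordan (1993). In both cases we treat dual averaging as a weakened fictitious play (Leslie and Collins 2006).

## 3. Model and Algorithm

We fix notation, illustrate the main idea, and then describe the algorithm.

### 3.1. Notation

The local bidders $i\in\{1,2\}$ have values and bids in $[0,1]$, and $j$ always denotes the other local bidder. Their values are independent unless stated otherwise. The global bidder's value is independent of both and has a bounded density $h/2$ on $[0,2]$. Thus $h\equiv1$ is the uniform benchmark.

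The local bidders win if $b_1+b_2$ is at least the global bid $g$. In a *bidder-optimal core-selecting* auction, a winning global bidder pays $b_1+b_2$, and winning local bidders pay prices with

$$0\le p_i\le b_i,\qquad p_1+p_2=g. \tag{1}$$

Losers pay nothing. Truthful bidding is dominant for the global bidder. As is customary, we fix this strategy, which excludes trivial equilibria in weakly dominated strategies.

We write $p_i(b,b',g)$, with the bidder's own bid first. By (1), $p_i$ is at least the VCG price $(g-b')^+$. The two rules under which one fixed local bidder always pays exactly this price are the *priority rules*.

**Assumption 1.** On the region $g\le b_1+b_2$, the payments are $L$-Lipschitz. They can be evaluated to accuracy $\tau$ in time polynomial in $1/\tau$ and the input length. Almost every bid pair is *regular*, meaning that on a neighborhood of the pair there are smooth *breakpoints*

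$$0=\gamma_0<\gamma_1<\dots<\gamma_{\bar n}=b_1+b_2$$

such that on each closed band $\gamma_{n-1}\le g\le\gamma_n$ the payments are restrictions of smooth functions.

The assumption holds for every continuous piecewise affine rule with rational coefficients. Examples are the nearest-VCG, nearest-bid and nearest-zero rules, which project the respective reference point onto (1). It also holds for the proportional rule $p_i=gb/(b+b')$.

We measure utility by

$$U_i(v,b,b')=\int_0^{b+b'}\bigl(v-p_i(b,b',g)\bigr)h(g)\,dg, \tag{2}$$

which is twice the expected payoff. This function is Lipschitz with a constant of order $1+L+\|h\|_\infty$.

A strategy assigns a lottery over bids to each value. A bid is an *$e$-best response* for a value if its interim utility is within $e$ of the maximum. A profile is an *$\varepsilon$-BNE* if neither local bidder can gain more than $\varepsilon$ ex ante.

### 3.2. An Illustrative Example

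Under the nearest-VCG rule, $p_i=\frac12\bigl(g+(g-b')^+-(g-b)^+\bigr)$. For differentiable $h$ this gives

$$\partial_b\partial_{b'}U_i=(v-b)\,h'(b+b')-\tfrac12h(b+b').$$

If $h\equiv1$, both cross derivatives equal $-1/2$. Each local bidder then bids less when the other bids more.

Now suppose that the margins $v-b$ of the two bidders are $0.1$ and $0.2$, and that $h=1$ and $h'=4$ at the sum of their bids. The cross derivatives become $-0.1$ and $+0.3$. One bidder moves against the other, while the other follows, as in matching pennies.

When the margins differ, the height and slope of $h$ at one point control the two cross derivatives separately. If each bidder has $N$ types and the $N^2$ sums of their bids are distinct, a single density can therefore store two $N\times N$ matrices.

### 3.3. Discretization and Algorithm

Values and bids are restricted to grids of mesh $\delta$, and priors are rounded to the nearest grid point. A distributional strategy $s_i$ is a distribution over value-bid pairs with the prescribed value marginal. It extends to the continuous game by letting each value use the lottery of its grid point.

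The gradient $c_{i,t}(v,b)$ is the interim utility of bid $b$ at value $v$ against $s_{j,t}$. Rounding the global prior changes it by $O(\delta)$ under any tie-breaking rule. SODA iterates

$$s_{i,t}\in\arg\max_s\ \langle y_{i,t},s\rangle-\Psi(s),\qquad y_{i,t+1}=y_{i,t}+\eta_tc_{i,t}.$$

We allow any continuous regularizer $\Psi$ and any bounded positive step sizes with $\sum_t\eta_t=\infty$. Comparing $s_{i,t}$ with a maximizer of the linear term gives

$$\sum_{v,b}s_{i,t}(v,b)\Bigl(\max_{\hat b}y_{i,t}(v,\hat b)-y_{i,t}(v,b)\Bigr)\le\max\Psi-\min\Psi. \tag{3}$$

## 4. Results

### 4.1. Complexity

For a fixed rule, the problem LLG-EQUILIBRIUM takes three piecewise linear densities with rational data. It also takes $1/\varepsilon$ and an upper bound on $h$, both in unary. It asks for an $\varepsilon$-BNE, given by a finite lottery for each of finitely many value intervals. A polynomial-time algorithm for this problem is a fully polynomial approximation scheme.

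**Theorem 1.** *Fix a bidder-optimal core-selecting rule satisfying Assumption 1.*

*(a) If it is a priority rule, LLG-EQUILIBRIUM can be solved in polynomial time.*

*(b) Otherwise, LLG-EQUILIBRIUM is PPAD-complete. Moreover, there is a constant $C$, depending only on the rule, such that for every $c>0$ the problem remains hard when $h$ is $C$-Lipschitz and $\|h-1\|_\infty\le c$.*

The proof is in Appendices A and B. Each local bidder has value zero with high probability, which keeps all bids near prescribed reference bids. One auxiliary type of each bidder gives the other a reason to shade. This is possible precisely when neither bidder always pays the VCG price.

A further $N$ rare types represent the actions of a bimatrix game, whose payoffs are stored in $h$ as in Section 3.2. In every sufficiently accurate equilibrium, the displacements of their bids encode an approximate Nash equilibrium of that game. The core constraint supplies the nondegeneracy needed to do this for every rule.

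### 4.2. Cycles

The same construction yields a fixed auction in which learning fails.

**Theorem 2.** *Fix a rule as in Theorem 1(b). There are independent atomless priors and an $\varepsilon_0>0$ with the following property. For every mesh $\delta\le\varepsilon_0$, every regularizer and every step-size sequence, there is a nonempty open set of initial dual variables from which no iterate of SODA is an $\varepsilon_0$-BNE. Neither the iterates nor their step-weighted averages converge.*

The proof, in Appendix C, arranges six types in a negative feedback loop and follows a wave that travels around it.

### 4.3. Convergence for Flat Densities

Both negative results need a density with steep parts.

**Theorem 3.** *Consider the nearest-VCG, nearest-bid or proportional rule, and let $h$ be $\frac1{32}$-Lipschitz.*

*(a) For every joint prior of the local values, the BNE is unique up to null sets and is pure. On instances with such $h$, LLG-EQUILIBRIUM can be solved in polynomial time.*

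*(b) Run SODA with any joint prior on the local value grid, and let $\beta^*$ be the equilibrium for this prior with continuous bids. For every regularizer, step-size sequence and initial condition,*

$$\limsup_{t\to\infty}\ \sum_i\mathbb E_{(v,b)\sim s_{i,t}}\bigl(b-\beta_i^*(v)\bigr)^2\le C\delta,$$

*where $C$ is an absolute constant.*

For uniform $h$, the identity $p_1+p_2=g$ forces the two cross derivatives to sum to $-1$. Under these three rules, concavity in the bidders' own bids outweighs this interaction. The proof is in Appendix D.

## 5. Discussion

### 5.1. Convergence

Theorem 3 covers the nearest-VCG and nearest-bid models of Bichler et al. (2022) at every level of correlation, with the global bidder held at the dominant strategy. It does not extend to the nearest-zero rule. If $h\equiv1$ and both local values equal $v>0$, marginal utility under that rule is $v-\max(b,b')$, and there is a continuum of equilibria.

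The Lipschitz norm in Theorem 3 cannot be replaced by a weaker Hölder norm. Indeed, the densities in Theorem 1(b) have $\alpha$-Hölder seminorm at most $C^\alpha(2c)^{1-\alpha}$. Every $C^\alpha$ neighborhood of the uniform density with $\alpha<1$ therefore contains a hard family of instances.

Theorem 2 concerns an open set of initial conditions. We do not claim that it contains the uniform initial strategy.

### 5.2. Scalability

Our reduction uses an inverse-polynomial accuracy with a large exponent, which we have not optimized. The accuracy must shrink with the instance, because a fixed $\varepsilon$ and a fixed bound on $h$ allow a grid of constant size. Theorem 1 shows that refining the grid is a source of hardness even when the numbers of bidders and items stay fixed.

## 6. Conclusions

Two items and three bidders with independent values suffice to encode an arbitrary bimatrix game. Among regular bidder-optimal core-selecting rules, a designer can avoid this only by making truthful bidding dominant for all but one bidder. For three standard rules, a flat global prior restores tractability and makes learning converge.

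Our hard instances use different priors for the two local bidders. The case of identical local priors remains open. So does the first-price LLG auction, in which the global bidder is also strategic.

## Appendix A. Embedding a Bilinear Game

Throughout this appendix, the rule satisfies Assumption 1 and is not a priority rule.

### A.1. Marginal utilities

By (1), $p_i(b,b',b+b')=b$. Hence, for every $b'$ and almost every $b$,

$$\partial_bU_i=(v-b)h(b+b')-K_i[h](b,b'),\qquad K_i[f]:=\int_0^{b+b'}\partial_bp_i\,f(g)\,dg. \tag{4}$$

We have $|K_i[f]|\le L\|f\|_1$. Also $K_i[f](b,0)=0$, because $p_i(b,0,g)=g$.

Near a regular pair, let $\lambda_i(b,b')$ be the value of $\partial_bp_i$ at $g=b+b'$. For continuous $f$ and $\partial\in\{\partial_b,\partial_{b'}\}$, Leibniz's rule on each band gives

$$\partial K_i[f]=\lambda_if(b+b')+\sum_{0<n<\bar n}\alpha_nf(\gamma_n)+\int_0^{b+b'}\alpha(g)f(g)\,dg. \tag{5}$$

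The coefficients do not depend on $f$. The $\alpha_n$ are smooth in the bids, and $\alpha$ is smooth on each closed band.

Write $K_i=K_i[1]$ and $\chi_i=\partial_{b'}K_i$, and define

$$D_i(b,b')=\int_0^{b+b'}\bigl(p_i-(g-b')^+\bigr)dg=\int_0^{b+b'}p_i\,dg-\frac{b^2}2.$$

Then $\partial_bD_i=K_i$. The core constraint gives

$$D_1+D_2=b_1b_2,\qquad \chi_1+\chi_2=1,\qquad \lambda_1+\lambda_2=1, \tag{6}$$

where the last two identities hold at regular pairs. The first follows by integrating $p_1+p_2=g$, and the second by differentiating the first. For the third, differentiate $p_i(b,b',b+b')=b$ to get $\lambda_i+\partial_gp_i=1$, and sum over $i$.

**Lemma 1.** *There are rational $a_1,c_1,a_2,c_2\in(0,1)$ such that:*

1. *the four pairs in $\{a_1,c_1\}\times\{a_2,c_2\}$ are regular;*
2. *$K_i(a_i,c_j)>0$ for both $i$;*
3. *the four bids and the four sums of these pairs are eight distinct numbers;*
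4. *no interior breakpoint of one of these pairs equals one of the four sums.*

*Proof.* The function $D_i$ is Lipschitz and nonnegative, and it vanishes at $b=0$. It is not identically zero, since $p_i$ is continuous and is not the VCG price. Thus $K_i>0$ on a set of positive measure, and hence on an open set of regular pairs. Condition 2 therefore holds on a nonempty open subset of $(0,1)^4$.

Conditions 1 and 3 remove closed null sets. An interior breakpoint lies below the sum of its own pair, and every other sum involves a coordinate on which that breakpoint does not depend. Locally, condition 4 thus removes finitely many smooth graphs. A nonempty open set remains. ∎

Fix $R>0$ such that the following holds when the four bids vary by at most $2R$. They remain in $(0,1)$ and in the regular neighborhoods, and condition 2 persists. The eight numbers range over disjoint intervals, and no interior breakpoint enters an interval of sums.

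For a small rational $\kappa>0$, let $\kappa_2=\kappa$ and $\kappa_1\in\{\kappa,2\kappa,3\kappa\}$. Put

$$m_i(b)=\kappa_jK_i(b,c_j),$$

which is positive near $a_i$. Regard $m$, $\lambda$ and $\chi$ as vectors indexed by $i$. By (6), $\lambda$ and $\chi$ are nonzero. The three choices of $\kappa_1$ give three directions for $m$, so we can choose $\kappa_1$ such that

$$m\text{ is parallel to neither }\lambda\text{ nor }\chi\text{ at }(a_1,a_2). \tag{7}$$

We require $50L\kappa\le R$ and $300C_0\kappa\le1$. The constant $C_0\ge1$ is identified below and does not depend on $\kappa$.

### A.2. Construction

Fix $M\ge1$. The input consists of an integer $N$, a scale $\sigma>0$, and numbers

$$\zeta_{kl}\in[-\tfrac14,M],\qquad |\xi_{kl}|\le M,\qquad |q_{ik}|\le MN\qquad(1\le k,l\le N).$$

Constants in $O(\cdot)$ may depend on the rule, on the choices in A.1 and on $M$. We assume that $N^3\sigma$ is smaller than a sufficiently small constant of this kind. Set

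$$\omega=\sigma^2,\qquad \rho=\sigma^4,\qquad e=\rho^8,\qquad Z=\sigma+\max_{k,l}|\zeta_{kl}|.$$

**Types.** Bidder $i$ has three kinds of types:

- an *auxiliary* type $0$, with probability $\kappa_i$;
- *coding* types $1,\dots,N$, with probability $\omega$ each;
- a *null* type of value zero, with the remaining probability $\nu_i\ge1-4\kappa\ge0.9$.

The null type has reference bid zero. The other reference bids are

$$r_{i0}=c_i,\qquad r_{1k}=a_1+5k\sigma,\qquad r_{2l}=a_2+5Nl\sigma\qquad(k,l\ge1).$$

The sums $g_{kl}=r_{1k}+r_{2l}$, for $0\le k,l\le N$, are at least $5\sigma$ apart.

**Interactions.** For $k,l\ge1$, set

$$\zeta_{k0}=\zeta_{0l}=0,\qquad \xi_{k0}=\frac{\chi_1(r_{1k},c_2)}{m_1(r_{1k})},\qquad \xi_{0l}=\frac{\chi_2(r_{2l},c_1)}{m_2(r_{2l})}.$$

These slopes will cancel the effect of small movements of the auxiliary bids. For $(k,l)\ne(0,0)$, define

$$h_0(g)=1+\zeta_{kl}+\xi_{kl}(g-g_{kl})\qquad\text{if }|g-g_{kl}|\le\sigma.$$

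Let $h_0=1$ at distance at least $2\sigma$ from all these centers, and interpolate linearly in between. Then $h_0\ge0.6$, and

$$\|h_0-1\|_\infty=O(Z),\qquad \operatorname{Lip}(h_0)=O(Z/\sigma),\qquad \|h_0-1\|_1=O(N^2\sigma Z). \tag{8}$$

Moreover, $h_0=1$ on the four intervals of bids and at all interior breakpoints.

**Values.** Let $r'$ be the reference bid of a random type of bidder $j$. With $q_{i0}=0$, set

$$\mu_{ik}=\frac{\mathbb E\,K_i[h_0](r_{ik},r')}{\mathbb E\,h_0(r_{ik}+r')},\qquad v_{ik}=r_{ik}+\mu_{ik}+\rho\omega q_{ik}.$$

The null type contributes nothing to the numerator, and $\|h_0\|_1\le3$. Together with (8), this gives

$$|\mu_{ik}|\le24L\kappa\quad(k\ge0),\qquad \mu_{ik}=m_i(r_{ik})+O(N^2\sigma Z)\quad(k\ge1). \tag{9}$$

For type $k$ of bidder $i$, type $l$ of bidder $j$, and $|z|,|z'|\le R$, let

$$\psi_{kl}(z,z')=\mu_{ik}h_0(r_{ik}+r_{jl}+z+z')-K_i[h_0](r_{ik}+z,r_{jl}+z').$$

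By (5) and (8), this function is $O(1/\sigma)$-Lipschitz.

If $k=0$ or $l=0$, it is $C_0$-Lipschitz in each argument, with $C_0$ independent of $\kappa$, $M$, $N$ and $\sigma$. Indeed, the relevant slopes of $h_0$ are at most a fixed multiple of $1/\kappa$, which (9) offsets. In (5), the point values of $h_0$ are at most $2$, and $\|h_0\|_1\le3$. This defines $C_0$.

Suppose that the opponent's null type bids zero and each type $l$ bids $r_{jl}+z_l'$, with $z'_l$ random and $|z'_l|\le R$. Under $h_0$, the marginal utility of value $r_{ik}+\mu_{ik}$ at $b=r_{ik}+z$ is, by the definition of $\mu_{ik}$,

$$\Phi^0(z)=-z\,\mathbb E h_0(b+b')+\sum_{l=0}^N\Pr(l)\,\mathbb E\bigl[\psi_{kl}(z,z_l')-\psi_{kl}(0,0)\bigr]. \tag{10}$$

For $k\ge1$, let $-S_{ik}$ be the derivative of (10) at $z=0$ when all $z'_l=0$. The Lipschitz bounds give $S_{ik}\in[0.9,1.1]$.

**Removing curvature.** Let $\operatorname{tent}(x)$ equal $x$ for $|x|\le1$, equal $\operatorname{sign}(x)(2-|x|)$ for $1\le|x|\le2$, and vanish elsewhere. Set $h=h_0+h_1$, where

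$$h_1(g)=\sum_i\sum_{k\ge1}\frac{\rho S_{ik}}{\nu_j\mu_{ik}}\operatorname{tent}\Bigl(\frac{g-r_{ik}}\rho\Bigr).$$

The function $h_1$ has height $O(\rho)$, slope $O(1)$ and norm $\|h_1\|_1=O(N\rho^2)$. In particular, $h\ge\frac12$ and $\|h\|_1\le3$. We use this $h$ in (2). Normalizing its integral to $2$ only multiplies all utilities by $1+O(N^2\sigma Z)$.

Since $h_1$ vanishes on the intervals of sums, the true marginal utility of $v_{ik}$ in the situation of (10) is

$$\Phi(z)=\Phi^0(z)+\rho\omega q_{ik}\,\mathbb E h_0(b+b')+\nu_j(v_{ik}-b)h_1(b)+O(N\rho^2). \tag{11}$$

### A.3. Best responses

A bid is *confined* if it is:

- at most $2\sqrt e$, for the null type;
- within $10C_0N\omega\rho$ of $r_{i0}$, for the auxiliary type;
- within $4\rho$ of $r_{ik}$, for coding type $k$.

A strategy is confined if it uses only confined bids. The *displacement vector* $x_i\in\mathbb R^N$ of a strategy is defined by writing the mean bid of coding type $k$ as $r_{ik}+\rho x_{ik}$. Define matrices $P^1,P^2$ by

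$$(P^1_{kl},P^2_{lk})=\xi_{kl}\,m-\zeta_{kl}\,\lambda-\chi,\quad\text{evaluated at }(r_{1k},r_{2l}). \tag{12}$$

**Lemma 2.** *There is a constant $C_1$ such that the following holds whenever $C_1N^3\sigma Z\le\theta\le1$.*

*(a) Let bidder $j$ use a confined strategy with displacement vector $x_j$, and put $F_{ik}=q_{ik}+(P^ix_j)_k$. Then every $e$-best response of bidder $i$ is confined. For coding type $k$, every such bid $r_{ik}+\rho x$ satisfies*

$$|x|\le1+\theta,\qquad F_{ik}\ge\theta\Rightarrow x\ge1-\theta,\qquad F_{ik}\le-\theta\Rightarrow x\le-1+\theta. \tag{13}$$

*(b) If every bid used in a profile is an $e$-best response, then both strategies are confined.*

*Proof.* **Step 1: null types.** Since $p_i\ge(g-b')^+$ and $h\ge\frac12$, a null type loses at least $b^2/4$ by bidding $b$. Its $e$-best responses are therefore confined. In either part of the lemma, we may replace the opponent's null bids by zero. This changes utilities by $O(\sqrt e)$, so it suffices to study $e'$-best responses with $e'=O(\rho^4)$.

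We use one observation repeatedly. Suppose that marginal utility at displacement $z$ from some point satisfies $\operatorname{sign}(z)\Phi\le-(|z|-z_0)/2$ for $|z|\ge z_0$ in the range considered. Integration shows that an $e'$-best response in this range has $|z|\le z_0+2\sqrt{e'}=z_0+O(\rho^2)$.

**Step 2: coarse localization.** Whatever the opponent's non-null types bid, (4) gives

$$\operatorname{sign}(b-v)\,\mathbb E\,\partial_bU_i\le-\tfrac12|b-v|+12L\kappa$$

for almost every $b$. By the observation and (9), every $e'$-best response of type $k\ge0$ lies within $50L\kappa\le R$ of $r_{ik}$. In both parts of the lemma, we can now use (10) and (11).

**Step 3: confinement.** Suppose that the opponent's non-null bids lie within $d\le R$ of their reference bids, and its auxiliary bids within $d_0\le d$.

For a coding type, the sum in (10) has absolute value at most

$$\bigl(3C_0\kappa+O(N\omega/\sigma)\bigr)(|z|+d)\le(|z|+d)/50.$$

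If $h_1(b)\ne0$, then $b$ is within $2\rho$ of some $r_{ik'}$ with $k'\ge1$, and $v_{ik}-b=\mu_{ik'}(1+O(N^2\sigma))$. The last three terms of (11) thus total at most $1.3\rho$ in absolute value. As $\mathbb E h_0\ge\nu_j\ge0.9$, the observation gives

$$|z|\le d/25+3\rho. \tag{14}$$

For the auxiliary type, $h_1(b)=q_{i0}=0$ and every $\psi_{0l}$ is $C_0$-Lipschitz. The same argument gives

$$|z|\le d_0/50+2C_0N\omega d+O(N\rho^2), \tag{15}$$

which also implies (14).

For part (a), substitute $d=4\rho$ and $d_0=10C_0N\omega\rho$. Since $\rho/\omega=\sigma^2$ is small, the responses are confined. For part (b), take $d$ and $d_0$ to be the suprema over both bidders. Then (14) forces $d\le4\rho$, and (15) forces $d_0\le10C_0N\omega\rho$.

**Step 4: linearization.** Let $k\ge1$ and $|z|\le4\rho$, and let the opponent be confined. Each sum with a non-null bid lies in a window where $h_0$ is affine. By (5), the second derivatives of $\psi_{kl}$ are $O(1)$ there.

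Apply (5) to $f=h_0-1$, which vanishes at the interior breakpoints. With (8), (9) and the choice of $\xi_{k0}$ and $\xi_{0l}$, we obtain

$$\partial_{z'}\psi_{kl}(0,0)=\begin{cases}P^i_{kl}+O(N^2\sigma Z),&l\ge1,\\ O(N^2\sigma Z),&l=0.\end{cases}$$

The opponent's auxiliary displacement is $O(N\omega\rho)$. Taylor expansion of (10) therefore gives

$$\Phi^0(z)=-S_{ik}z+\rho\omega(P^ix_j)_k+O(\rho\omega N^3\sigma Z+\rho^2).$$

In (11), $\mathbb E h_0=1+O(N\omega)$, and the term containing $h_1$ equals $\rho S_{ik}\operatorname{tent}(z/\rho)+O(\rho^2)$. Since $\omega=\rho/\omega=\sigma^2\le\sigma Z$, it follows that

$$\Phi(\rho x)=-\rho S_{ik}\bigl(x-\operatorname{tent}(x)\bigr)+\rho\omega\bigl(F_{ik}+O(N^3\sigma Z)\bigr),\qquad|x|\le4. \tag{16}$$

Choose $C_1\ge1$ so that the error inside the last bracket is at most $\theta/2$.

The function $x-\operatorname{tent}(x)$ vanishes on $[-1,1]$. Outside this interval it has the sign of $x$ and absolute value at least $|x|-1$. Since $F_{ik}=O(N)$, the observation gives $|x|\le1+O(N\omega)$. This is at most $1+\theta$ for large $C_1$.

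If $F_{ik}\ge\theta$, then (16) is at least $\rho\omega\theta/2$ on $[-4,1]$. A bid with $x<1-\theta$ therefore loses at least $\rho^2\omega\theta^2/2\ge\rho^2\sigma^6/2$. This exceeds $e'=O(\rho^2\sigma^8)$. The case $F_{ik}\le-\theta$ is symmetric. ∎

The conclusions in (13) pass from individual bids to their means. Also, distinct types of a bidder have values at least $e/6$ apart. Otherwise they would share an $e$-best response to a confined strategy, although their confined bids are disjoint.

### A.4. Ex-ante errors and atomless priors

**Lemma 3.** *Suppose that $s_i$ has ex-ante loss $O(\rho^{20})$ against $s_j$. By moving at most $\rho^{10}$ of each type's conditional probability, one obtains a strategy that uses only $e$-best responses to every strategy whose bid distribution is within total variation $\rho^{10}$ of that of $s_j$. Each displacement changes by at most $\rho^9$.*

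*Proof.* Every type has probability at least $\omega=\rho^{1/2}$, so its conditional expected loss is at most $\rho^{19}$. By Markov's inequality, bids that lose more than $\rho^9$ have conditional probability at most $\rho^{10}$. Replace them by a best response. Utilities are bounded, so the allowed change in $s_j$ raises losses by $O(\rho^{10})$. They remain below $e=\rho^8$. Mean bids move by at most $\rho^{10}$. ∎

We call this operation *pruning*. Pruning both strategies and applying Lemma 2 gives the following consequence.

**Corollary 1.** *The displacement vectors of an $O(\rho^{20})$-BNE are within $\rho^9$, in each coordinate, of vectors $x_1,x_2$ whose coordinates satisfy (13) with $F_{ik}=q_{ik}+(P^ix_j)_k$.*

To obtain atomless priors, spread each atom $v$ uniformly over $[v,v+\rho^{20}]$. These intervals are disjoint, and they remain so after rounding to a grid of mesh at most $\rho^{20}$. Given a strategy for the spread prior, let each original type use the conditional bid distribution of its interval. This preserves bid distributions and changes ex-ante losses by $O(\rho^{20})$. Hence Lemma 3 and Corollary 1 apply to the atomless auction. They also tolerate errors of order $\rho^{20}$ in the values and in $h$.

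## Appendix B. Proof of Theorem 1

**Upper bounds.** By Lipschitz continuity of (2), grids of polynomial size approximate all utilities and deviations within a small multiple of $\varepsilon$. The grid utilities can be computed to this accuracy by quadrature.

Under a priority rule, truthful bidding is dominant for the favored bidder. We round this strategy to the grid and enumerate the other bidder's best responses. This proves (a).

For a general rule, treat each grid value as a player. The result is a polymatrix game of polynomial size, for which approximate equilibrium computation is in PPAD (Daskalakis, Fabrikant and Papadimitriou 2006). A sufficiently accurate solution extends to an $\varepsilon$-BNE.

**The reduction.** Chen, Deng and Teng (2009) prove that it is PPAD-hard to compute a $1/N$-approximate Nash equilibrium of an $N\times N$ bimatrix game with payoffs in $[0,1]$. Let $A^i_{kl}$ be player $i$'s payoff from action $k$ against action $l$. We may assume that $N$ exceeds any given constant. Set

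$$\sigma=N^{-7},\qquad\theta=N^4\sigma^2.$$

By (7), the ratios $\chi_1/m_1$ and $\chi_2/m_2$ differ at $(a_1,a_2)$. Fix a rational $\xi^*$ strictly between them, and let

$$G_i(b,b')=\xi^*m_i(b)-\chi_i(b,b'),\qquad\bar G_i=G_i(a_i,a_j).$$

Then $\bar G_1\bar G_2<0$. Define

$$u_{ik}=G_i(r_{ik},a_j)=\bar G_i+O(N^2\sigma),\qquad w_{jl}=\frac{G_i(a_i,r_{jl})}{\bar G_i}=1+O(N^2\sigma).$$

The smooth function $G_i(b,b')-G_i(b,a_j)G_i(a_i,b')/\bar G_i$ vanishes when $b=a_i$ or $b'=a_j$. Hence $G_i(r_{ik},r_{jl})=u_{ik}w_{jl}+O(N^4\sigma^2)$.

We choose the parameters of Appendix A so that

$$P^i_{kl}=u_{ik}w_{jl}+\sigma A^i_{kl},\qquad q_{ik}=\sum_lP^i_{kl}-u_{ik}.$$

This is possible because, by (7), the right side of (12) is an affine bijection of $(\zeta_{kl},\xi_{kl})$ whose inverse is uniformly Lipschitz. Its value at $(0,\xi^*)$ is within $O(\sigma)$ of the target. Thus $\zeta_{kl}=O(\sigma)$ and $\xi_{kl}=\xi^*+O(\sigma)$.

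Consequently $M$ can be chosen to depend only on the rule, $Z=O(\sigma)$, and $\theta$ meets the condition of Lemma 2. By (8), $h$ has a bounded Lipschitz constant and $\|h-1\|_\infty=O(\sigma)$. We use the atomless priors of A.4 and set $\varepsilon=\rho^{20}$.

**Running time.** The function $h$ has $O(N^2)$ rational nodes, at least $\rho$ apart. Its nodal values and the $v_{ik}$ are arithmetic expressions with denominators bounded away from zero. Their ingredients are $\lambda_i$ and the first two derivatives of the integrals (2) at reference bids, with weight $1$ or $h_0$.

Against a zero bid these derivatives are explicit. For the other pairs, the integrals have bounded third derivatives within $\sigma/2$ of the reference bids. Quadrature and finite differences therefore give any inverse-polynomial accuracy in polynomial time. We round all data to accuracy $\rho^{20}$ and normalize $h$, which preserves the stated bounds.

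**Decoding.** Take an $\varepsilon$-BNE, and let $x_1,x_2$ be given by Corollary 1. Put

$$\pi_{ik}=x_{ik}+1\in[-\theta,2+\theta],\qquad E_i=\sum_kw_{ik}\pi_{ik}-1.$$

Then

$$F_{ik}=u_{ik}E_j+\sigma(A^i\pi_j)_k. \tag{17}$$

We claim that $|E_j|\le N^2\sigma$ for both $j$. Suppose not. The second term of (17) is at most $3N\sigma$ in absolute value. For large $N$, every $F_{ik}$ therefore has the sign of $\bar G_iE_j$ and absolute value at least $\theta$.

By (13), either all $\pi_{ik}\ge2-\theta$ or all $\pi_{ik}\le\theta$, according to this sign. Thus $|E_i|\ge\frac12$, and $E_i$ has the sign of $\bar G_iE_j$. Repeating the argument shows that $E_j$ has the sign of $\bar G_j\bar G_iE_j$. This contradicts $\bar G_1\bar G_2<0$ and proves the claim.

It follows that $\sum_k\pi_{ik}=1+O(N^2\sigma)$, so every $\pi_{ik}<2-\theta$. By (13), $F_{ik}<\theta$ for all $k$, and $F_{ik}>-\theta$ whenever $\pi_{ik}>\theta$.

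The first term of (17) varies with $k$ by only $O(N^4\sigma^2)=O(\theta)$. Hence every $k$ with $\pi_{ik}>\theta$ maximizes $(A^i\pi_j)_k$ up to $O(\theta/\sigma)=O(N^{-3})$. The remaining coordinates have total absolute value at most $N\theta$. Any probability vectors within $\ell_1$ distance $O(N^{-3})$ of $\pi_1,\pi_2$ thus form an $O(N^{-3})$-approximate Nash equilibrium.

We obtain such vectors from the given profile by computing its displacements, adding one, taking positive parts and normalizing. This proves (b). ∎

## Appendix C. Proof of Theorem 2

**The auction.** Take $N=3$, $q=0$ and $\theta=10^{-3}$. At $(a_1,a_2)$, let $\Delta=m_1\lambda_2-m_2\lambda_1$, which is nonzero by (7). Let $\varsigma$ be its sign. The linear map $(\zeta,\xi)\mapsto\xi m-\zeta\lambda$ satisfies

$$(1,\lambda_2/m_2)\mapsto(\Delta/m_2,0),\qquad(1,\lambda_1/m_1)\mapsto(0,-\Delta/m_1).$$

For any $\Gamma>0$, the vectors $(\varsigma\Gamma,0)$ and $(0,-\varsigma\Gamma)$ therefore have preimages with $\zeta>0$. Use the first preimage for the pairs $(k,k)$ and the second for the pairs $(k,k+1)$, with indices modulo 3. Use $(0,0)$ for the other pairs.

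The coding types, written as (bidder, type), now form the ring

$$(2,1)\to(1,1)\to(2,2)\to(1,2)\to(2,3)\to(1,3)\to(2,1).$$

Against a confined strategy, each $F_{ik}$ equals $\pm\Gamma$ times the predecessor's displacement, plus a remainder. For small $\sigma$, the remainder is at most $12(\|\chi\|_\infty+1)$ in absolute value. Choose $\Gamma$ so that $\Gamma\theta$ exceeds this bound by one. Then choose $M$, and finally choose $\sigma$ small enough for Lemma 2.

The product of the six signs is negative. We can therefore change the signs of the coordinates and index them by $n\in\mathbb Z$, with $x_{n+6}=-x_n$, so that (13) takes the following form. If a confined profile has displacements $X$, then a profile of $e$-best responses to it has displacements $x$ with

$$|x_n|\le1+\theta,\qquad X_n\ge\theta\ \Rightarrow\ x_{n+1}\ge1-\theta. \tag{18}$$

If $x=X$, then all $|x_n|<\theta$, because otherwise six applications of (18) give a contradiction. Use the atomless priors of A.4 and let $\varepsilon_0=\rho^{20}$. By Corollary 1, every $\varepsilon_0$-BNE has all displacements below $2\theta$ in absolute value.

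**Initialization.** Let $\bar s_1$ be a confined profile with $X_0=\dots=X_5=1$. Choose

$$T_1\ge\max\Bigl\{1000\sup_t\eta_t,\ (\max\Psi-\min\Psi)/\delta\Bigr\}.$$

Consider the open set of dual variables for which $y_{i,1}/T_1$ differs by less than $\delta$, in each coordinate, from the interim utilities against $\bar s_{j,1}$. Define

$$T_{t+1}=T_t+\eta_t,\qquad T_{t+1}\bar s_{t+1}=T_t\bar s_t+\eta_ts_t.$$

Utilities are linear in the opponent's strategy. Hence $y_{i,t}/T_t$ is within $O(\delta)$ of the interim utilities against $\bar s_{j,t}$. By (3), $s_{i,t}$ has ex-ante loss $O(\delta)=O(\rho^{20})$ against $\bar s_{j,t}$.

Prune each iterate by Lemma 3, and form the same averages from $\bar s_1$ and the pruned iterates. These averages are within total variation $\rho^{10}$ of $\bar s_t$. Each pruned iterate therefore consists of $e$-best responses to the pruned average. By induction and Lemma 2(a), all these profiles are confined, and their displacements $x(t)$ and $X(t)$ satisfy (18).

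**The wave.** Say that the process is in *position $n$* if

$$X_n,\dots,X_{n+3}\ge0.53,\qquad X_{n+4}\ge0.32,\qquad X_{n+5}\ge-\theta.$$

It starts in position $0$. Suppose that it is in position $n$ at time $t_0$, and let $t_1$ be the first time with $T_{t_0}/T_{t_1}\le2/3$. For $t_0\le t\le t_1$ we have $T_{t_0}/T_t\ge0.666$, so

$$X_n(t)\ge0.666\cdot0.53-0.334\cdot1.001>\theta.$$

By induction on $t$, the averages $X_{n+1},\dots,X_{n+4}$ remain at least $0.32$ during this period, and $x_{n+1},\dots,x_{n+5}\ge0.999$. At time $t_1$, therefore,

$$X_{n+1},\dots,X_{n+4}\ge\tfrac23\cdot0.32+\tfrac13\cdot0.999>0.53,\qquad X_{n+5}\ge-\theta+\tfrac13\cdot0.999>0.32.$$

These bounds are preserved by every later step taken while $X_n\ge\theta$. In each such step, $x_n=-x_{n+6}\le-0.999$. Since $T_t\to\infty$, eventually $X_n<\theta$. At that time $X_{n+6}>-\theta$, and the process is in position $n+1$.

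The process thus passes through all positions. At every time some $x_n\ge0.999$, and $X_0$ is infinitely often at least $0.53$ and infinitely often at most $-0.53$. Pruning changes displacements by at most $\rho^9$, and the weight of $\bar s_1$ tends to zero. Hence no iterate is an $\varepsilon_0$-BNE, and the weighted averages do not converge. The iterates then cannot converge either. ∎

## Appendix D. Proof of Theorem 3

For the nearest-VCG, nearest-bid and proportional rules, respectively, $K_i[f]$ equals

$$\frac12\int_b^{b+b'}f,\qquad\frac12\int_{|b-b'|}^{b+b'}f,\qquad\frac{b'}{(b+b')^2}\int_0^{b+b'}gf(g)\,dg.$$

Thus $K_i$ equals $b'/2$, $\min(b,b')$ and $b'/2$. In each case it is nondecreasing in both bids.

Let $f=h-1$. It has mean zero on $[0,2]$, so both $|f|$ and its Lipschitz constant are at most $1/32$. Write the marginal utility (4) as $\varphi_i=\varphi_i^0+\varphi_i^1$, where

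$$\varphi_i^0=v-b-K_i(b,b'),\qquad\varphi_i^1=(v-b)f(b+b')-K_i[f].$$

The explicit formulas give $|\partial_bK_i[f]|\le2\|f\|_\infty$ and $|\partial_{b'}K_i[f]|\le\frac52\|f\|_\infty$. Hence $\varphi_i^1$ is $\frac18$-Lipschitz in each bid.

**Part (a).** Fix the values, and take two bid pairs $\mathbf b,\tilde{\mathbf b}$ with difference $d=\mathbf b-\tilde{\mathbf b}$. Since $D_i$ is convex in the bidder's own bid,

$$d_i\bigl[K_i(b_i,b_j)-K_i(\tilde b_i,\tilde b_j)\bigr]\ge D_i(b_i,b_j)-D_i(\tilde b_i,b_j)-D_i(b_i,\tilde b_j)+D_i(\tilde b_i,\tilde b_j).$$

By (6), the right sides sum to $d_1d_2$. Therefore

$$\sum_id_i\bigl[\varphi_i^0(\mathbf b)-\varphi_i^0(\tilde{\mathbf b})\bigr]\le-(d_1^2+d_1d_2+d_2^2)\le-\tfrac12|d|^2. \tag{19}$$

The terms $\varphi_i^1$ add at most $\frac18(|d_1|+|d_2|)^2\le\frac14|d|^2$.

Taking expectations shows that the negative interim marginal utility is a Lipschitz, $\frac14$-strongly monotone operator on pairs of bid functions. This holds in the $L^2$ norm of any joint prior.

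Utilities are strictly concave in the bidder's own bid. All equilibria are therefore pure, and they are exactly the solutions of the associated variational inequality. For a small constant step size, the projected gradient map is a contraction with an absolute modulus. This gives existence and uniqueness. Iterating the map on a value grid of polynomial size solves LLG-EQUILIBRIUM in polynomial time.

**Part (b).** For each value $v$ of positive probability, let $B_i(v)$ be the nonempty set of grid bids with $\limsup_ts_{i,t}(v,b)>0$. Denote its extremes by $\underline b_i(v)$ and $\overline b_i(v)$, and put $W_i=\overline b_i-\underline b_i$. Every limit point of the step-weighted averages is supported on these sets.

Let $b\in B_i(v)$. Choose a subsequence along which $s_{i,t}(v,b)$ stays bounded away from zero and the averages converge. Dividing (3) by the cumulative step size shows that $b$ is an $O(\delta)$-best response to a strategy supported on the sets $B_j$.

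Compare $b$ with a bid a small fixed fraction of the way to any $\hat b\in[0,1]$. Since $\varphi_i$ is Lipschitz, the opponent's bid $b'$ under this strategy satisfies

$$(\hat b-b)\,\mathbb E[\varphi_i(v,b,b')\mid v]\le\tfrac1{100}(\hat b-b)^2+O(\delta). \tag{20}$$

Apply (20) with $(b,\hat b)=(\overline b_i,\underline b_i)$ and with the roles reversed. Denote the corresponding opposing bids by $b^+$ and $b^-$. Adding the two inequalities gives

$$W_i\,\mathbb E\bigl[\varphi_i(v,\underline b_i,b^-)-\varphi_i(v,\overline b_i,b^+)\mid v\bigr]\le\tfrac1{50}W_i^2+O(\delta).$$

Given the opponent's value, both opposing bids lie in $[\underline b_j,\overline b_j]$. Since $\varphi_i^0$ is nonincreasing in the opposing bid, the difference inside the expectation is at least

$$\varphi_i^0(v,\underline b_i,\overline b_j)-\varphi_i^0(v,\overline b_i,\underline b_j)-\tfrac18(W_i+W_j).$$

Take expectations and sum over $i$. Inequality (19), applied to $(\overline b_1,\underline b_2)$ and $(\underline b_1,\overline b_2)$, yields

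$$\bigl(\tfrac14-\tfrac1{50}\bigr)\|W\|^2\le O(\delta).$$

Finally, let $d=\overline b-\beta^*$. Apply (20) with $b=\overline b_i$ and $\hat b=\beta_i^*$, and replace the opposing bid by $\overline b_j$. This gives

$$-\mathbb E\sum_id_i\varphi_i(\overline b)\le\tfrac1{100}\|d\|^2+O(\|d\|\|W\|+\delta).$$

The equilibrium condition gives $\mathbb E\sum_id_i\varphi_i(\beta^*)\le0$. By strong monotonicity, the left side above is therefore at least $\frac14\|d\|^2$. Hence $\|d\|^2=O(\delta)$.

Bids outside $B_i(v)$ have vanishing probability, and bids inside it are within $W_i+|d_i|$ of $\beta_i^*$. This proves (b). ∎
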